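# Boolean Circuits of Linear Size and Logarithmic Depth for Elliptic Control Problems and Polynomial Elliptic Systems in Wavelet Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested iteration solves elliptic control problems with $N$ unknowns to discretization accuracy in $\mathcal O(N)$ arithmetic operations. In its usual form it needs numbers with about $\log N$ digits and about $\log^2N$ parallel steps. We show that the same accuracy is attained by a Boolean circuit with $\mathcal O(N)$ gates and depth $\mathcal O(\log N)$. The coefficients of the operator and the right hand side are inputs of the circuit. The output is a code of $\mathcal O(N)$ bits for the wavelet expansion of the solution.

We work with uniform refinements of a union of cubes and with spline wavelets having sufficiently many vanishing moments. Solution and right hand side must be approximable at an algebraic rate in the natural Hilbert norms, and the coefficients uniformly at a higher rate. The result also holds for nondegenerate solutions of systems with polynomial nonlinearities, under an embedding condition and given a starting vector of fixed accuracy. For the codes used here, size and depth are of optimal order already for $-\Delta y+y=f$. The main tool is a floating point format with one exponent bit per dyadic cube on the fine levels.

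**Keywords:** Control problem, nonlinear elliptic system, spline wavelets, nested iteration, bit complexity, circuit depth, Kolmogorov entropy.

**MSC (2020) classification:** 65N55, 65T60, 65Y20, 68Q06, 49M41.

## 1 Introduction

A solver for an elliptic boundary value problem is traditionally called optimal if it reaches discretization accuracy in a number of arithmetic operations proportional to the number $N$ of unknowns. Multigrid with nested iteration has this property [BD]. Burstedde and Kunoth [BK] obtained it for linear–quadratic control problems by combining nested iteration with inexact conjugate gradient steps in wavelet coordinates.

This count leaves out two costs. The word length has to grow like $\log N$ [TBM], so that at least of the order of $N\log N$ bit operations are spent. Moreover, each of the $\log N$ stages traverses the whole hierarchy, which gives $\log^2N$ parallel arithmetic steps [Br, ABKS]. On the other hand, $\mathcal O(N)$ bits suffice to describe the solution to discretization accuracy [KT, CDDD]. One may therefore ask whether solving the problem costs more than writing down its answer.

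We prove that it does not, and that logarithmic parallel time is possible simultaneously. Let $N=2^{nJ}$ in spatial dimension $n$. Suppose that the solution and the right hand side are approximable at the rate $2^{-\alpha J}$ in the energy norm and its dual, and that the coefficients are uniformly approximable at a higher rate. For suitable spline wavelets on a union of cubes, Theorem 4.5 provides a circuit of

$$\text{size }\ \mathcal O(N)\qquad\text{and}\qquad\text{depth }\ \mathcal O(\log N)$$

which computes the solution with error $\mathcal O(2^{-\alpha J})$. For linear problems no pointwise bound on the solution or the right hand side is needed. For instance, one circuit solves the $L_2$ control problem of [BK] on the cube for *all* data in the unit ball of $L_2$. Polynomial nonlinearities are allowed if the rate $\alpha$ makes their arguments bounded, the linearization at the solution is stable, and a starting vector of fixed accuracy is supplied.

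The closest earlier work is the compact multigrid method of Pan and Reif [PR]. They introduced the storage of level corrections with few digits. They stated bounds of $\mathcal O(N)$ bit operations and $\mathcal O(\log N)$ time for linear equations with piecewise constant coefficients, assuming pointwise error estimates and a suitable iteration on each grid. Bauer, Kohl, McCormick and Tamstorf [BKMT] point out that the fixed precision assumed there for matrix and data is in general insufficient, and that the residual computation is not covered. Their own method stores $\mathcal O(N)$ bits, while its work is counted in floating point operations. Here every bit operation is counted and the required iteration is constructed.

Two difficulties have to be overcome. First, in a Sobolev ball one coefficient on the finest level may exceed the typical one by a factor $\sqrt N$. Fixed point numbers then need about $\log N$ digits, and floating point numbers about $\log\log N$ exponent bits. Codes of variable length would require data-dependent routing. We let the exponent vary slowly along the dyadic tree and store only its increments. This is related to block floating point arithmetic [KMT] and to the tag trees of image coding [Ta]. We prove that the format is normwise accurate and that one can compute in it with linear size.

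Second, about $\log N$ iteration steps have to fit into depth $\mathcal O(\log N)$. We let distant levels, and also the low order digits of the matrix, act on older iterates. Delayed and concurrent iterations go back to [CM, GR], and iterations in redundant arithmetic to [Er]. We also use Newton steps on rapidly refined grids as in [Xu], and least squares formulations as in [CDD, DKS].

The results are asymptotic. The constants have not been optimized and depend, in particular, on the regularization parameter. Adaptive refinement is not treated.

Section 2 describes the problem class. Section 3 develops the number format, and Section 4 the algorithm. Lower bounds follow in Section 5. We write $a\lesssim b$ for $a\le Cb$ with $C$ depending only on the fixed parameters of the class. The norm of $\ell_2$ and its operator norm are denoted by $\|\cdot\|$.

## 2 Elliptic Problems in Wavelet Coordinates

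### 2.1 Abstract Formulation

A *cube of level $j$* is a dyadic subcube of $[0,1]^n$ with side $2^{-j}$. Let $\Omega$ be the interior of a union of cubes of level $j_0$. We only consider cubes in $\overline\Omega$ of level at least $j_0$.

Every index $\lambda$ is attached to a cube $Q_\lambda$ of level $|\lambda|$, with boundedly many indices per cube. Its *hull* is the closed concentric cube of side $c_02^{-|\lambda|}$, where $c_0\ge3$ is fixed. We call $\lambda$ *$l$-regular* if its hull lies in the interior of a cube of level $l$. Let $\mathbf P_j$ delete all entries of a vector with $|\lambda|>j$, and put

$$|\mathbf v|_\alpha:=\|\mathbf v\|+\sup_{j\ge j_0}2^{\alpha j}\|\mathbf v-\mathbf P_j\mathbf v\|.$$

The degree of a polynomial in $x$ always means its degree in each coordinate. We are given functions $\varphi_\lambda,\chi_\lambda:\Omega\to\mathbb R^{m_0}$, which in applications collect values and derivatives of scaled test and trial wavelets. Both families satisfy the following conditions.

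* **(W1)** The function with index $\lambda$ vanishes outside the hull, is $\lesssim2^{n|\lambda|/2}$ in modulus, and is a polynomial of degree at most $d_0$ on each cube of level $|\lambda|$.
* **(W2)** The linear combination with coefficients $\mathbf v$ has $L_2$ norm $\lesssim\|\mathbf v\|$.
* **(W3)** For $j_0$-regular $\lambda$, all components are orthogonal to polynomials of degree at most $D$.

Let $F(x,g)=\sum_\nu c_\nu(x)g^\nu$ with $c_\nu:\Omega\to\mathbb R^{m_0}$. Here $\nu$ runs through a fixed finite set of multi-indices of maximal order $d_F\ge1$. With $g_{\mathbf v}:=\sum_\mu v_\mu\chi_\mu$, the problem is

$$\mathbf F(\mathbf q)=\mathbf z,\qquad \mathbf F(\mathbf v)_\lambda:=\int_\Omega\varphi_\lambda^TF(x,g_{\mathbf v})\,dx. \tag{2.1}$$

Let $\Pi$ select those components of $g$ which occur in a monomial of order at least two. Let $\theta\ge0$ satisfy $\|\Pi\chi_\lambda\|_{L_\infty}\lesssim2^{\theta|\lambda|}$. In the *linear case* $d_F=1$ we have $\Pi=0$ and take $\theta=0$. We fix $C_0\geq 1$, an integer $d_1\ge0$, and $\alpha,\beta$, and require

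$$\theta<\alpha<\beta,\qquad D\ge d_1+d_Fd_0. \tag{2.2}$$

For a matrix function $a$ put $\mathbf M[a]:=\big(\int_\Omega\varphi_\lambda^Ta\,\chi_\mu\big)_{\lambda,\mu}$. By (W2), $\|\mathbf M[a]\|\lesssim\|a\|_{L_\infty}$. An instance of (2.1), together with a solution $\mathbf q$, is *admissible* if the following holds.

* **(A1)** $\|c_\nu\|_{L_\infty}\le C_0$. For each $l\ge j_0$ there are functions $c_\nu^l$, polynomial of degree at most $d_1$ on the cubes of level $l$, with $\|c_\nu-c_\nu^l\|_{L_\infty}\le C_02^{-\beta l}$. Their coefficients in the scaled local coordinates of each cube have $\mathcal O(l+1)$ binary digits.
* **(A2)** $|\mathbf q|_\alpha\le C_0$ and $|\mathbf z|_\alpha\le C_0$.
* **(A3)** With $a_*:=\partial_gF(\cdot,g_{\mathbf q})$ and $\mathbf M:=\mathbf M[a_*]$, one has $\|\mathbf{Mv}\|\ge\|\mathbf v\|/C_0$ for all $\mathbf v\in\ell_2$.

By Taylor's formula, (A1) covers bounded sets of coefficients which are $C^\beta$ on each cube of level $j_0$, if $\beta\le d_1+1$.

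### 2.2 Example Problems

We use tensor products of the spline wavelets of [DKU] of order $d$ with $\tilde d$ vanishing moments, scaled to be a Riesz basis of $H^1$ or $H^1_0$ on $(0,1)^n$. Their values and gradients satisfy (W1)–(W3) with $d_0=d-1$ and $D=\tilde d-1$. The choice in [BK] is $(d,\tilde d)=(2,4)$.

#### 2.2.1 Linear–Quadratic Control

Consider the minimization of $\frac12\|y-y_*\|_Z^2+\frac\omega2\|u\|_U^2$ subject to a symmetric coercive elliptic equation $Ay=f+u$. Eliminating the control from the optimality system [BK, (3.35)] gives

$$\mathbf{Ky}-\mathbf G_U\mathbf p=\mathbf f,\qquad \mathbf G_Z\mathbf y+\mathbf{Kp}=\mathbf G_Z\mathbf y_*. \tag{2.3}$$

Here $\mathbf K$ is the stiffness matrix, and $\mathbf G_Z,\mathbf G_U$ are bounded, symmetric and positive semidefinite. For $Z,U'\in\{L_2,H^1\}$ they are diagonally scaled mass or stiffness matrices. Combinations of such matrices, as used in [BK] to model fractional norms, are covered by adding components to $\varphi_\lambda$ and $\chi_\lambda$. Thus (2.3) has the form (2.1) with $\mathbf q=(\mathbf y,\mathbf p)$.

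Condition (A3) holds. Indeed, let $\mathbf v=(\mathbf y,\mathbf p)$ be arbitrary, test the two rows of $\mathbf{Mv}$ with $-\mathbf p$ and $\mathbf y$, and add. This gives

$$\|\mathbf G_U\mathbf p\|^2+\|\mathbf G_Z\mathbf y\|^2\lesssim\|\mathbf v\|\,\|\mathbf{Mv}\|.$$

Since $\mathbf K^{-1}$ is bounded, $\|\mathbf v\|\lesssim\|\mathbf{Mv}\|+(\|\mathbf v\|\|\mathbf{Mv}\|)^{1/2}$, which implies (A3).

Now let $Z=U=L_2$, so that $u=p/\omega$. Let $A$ be $-\Delta$ with Dirichlet conditions or $-\Delta+1$ with Neumann conditions, both homogeneous. By reflection, $y$ and $p$ are bounded in $H^2$ for $f,y_*$ in the unit ball of $L_2$. Hence (A2) holds with $\alpha=1$.

#### 2.2.2 Nonlinear Problems

If the last state equation is replaced by $Ay+y^3=f+u$, the optimality system is cubic in the values of $y$ and $p$. Then $\theta=\max(0,n/2-1)$. For $n\le3$, condition (2.2) holds with $\alpha=1$ and the $(2,4)$ wavelets. For polynomial nonlinearities involving gradients one takes $\theta=n/2$ and wavelets of higher order. In these cases (A2) and (A3) are assumptions on the solution under consideration.

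### 2.3 Decay and Stability

Fix $0<\sigma<\min(1,\alpha-\theta)$ and put $\gamma:=\sigma/4$. The block of a matrix $\mathbf A$ with rows of level $j$ and columns of level $k$ is denoted by $\mathbf A_{jk}$. Counting cubes near faces gives the following fact.

**(C)** Let $k\le l\le j$. At most $\mathcal O(2^{nj-(j-l)})$ indices of level $j$ fail to be $l$-regular. Of these, at most $\mathcal O(2^{n(j-k)-(j-l)})$ have a hull meeting a given hull of level $k$.

**Lemma 2.1** *The function $a=a_*$ satisfies*

$$\|a\|_{L_\infty}\lesssim1,\qquad \operatorname{osc}_Qa\lesssim2^{-\sigma k}\quad\text{for all cubes $Q$ of level $k$}. \tag{2.4}$$

*For every $a$ with (2.4), the matrix $\mathbf A=\mathbf M[a]$ satisfies*

$$\|\mathbf A_{jk}\|\lesssim2^{-\gamma|j-k|}. \tag{2.5}$$

**Proof:** Each of the functions $c_\nu$ and $\Pi g_{\mathbf q}$ is a sum over $l$ of piecewise polynomials of level $l$ with modulus $\lesssim2^{-\sigma l}$. Its essential oscillation on $Q$ is therefore

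$$\lesssim\sum_{l\le k}2^{l-k}2^{-\sigma l}+\sum_{l>k}2^{-\sigma l}\lesssim2^{-\sigma k}.$$

Since $a_*$ is a polynomial in these functions, (2.4) follows.

By symmetry, assume $j=k+m$ with $m\ge0$, and put $l=k+\lfloor m/2\rfloor$. Replacing $a$ by its averages on level $l$ changes the block by $\mathcal O(2^{-\sigma m/2})$. After this replacement the rows of $l$-regular indices vanish by (W3). The other entries are $\lesssim2^{-nm/2}$. There are $\mathcal O(1)$ of them per row and, by (C), $\mathcal O(2^{nm-m/2})$ per column. Schur's test bounds the norm by a multiple of $2^{-m/4}$. □

In particular, deleting all blocks with $|j-k|>m$ causes an error $\lesssim2^{-\gamma m}$.

**Lemma 2.2** *There are $\varepsilon_0,c_*,\tau_0>0$ with the following property. If $\mathbf A,\mathbf B$ have columns on the levels $\le i$ and both differ from $\mathbf{MP}_i$ by at most $\varepsilon_0$, then*

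$$\langle\mathbf{Av},\mathbf{Bv}\rangle\ge2c_*\|\mathbf v\|^2,\qquad \|\mathbf v-\tau\mathbf B^T\mathbf{Av}\|\le(1-c_*\tau)\|\mathbf v\|$$

*for all $\mathbf v=\mathbf P_i\mathbf v$ and $0<\tau\le\tau_0$.*

**Proof:** Take $c_*=1/(4C_0^2)$. For small $\varepsilon_0$, the first inequality follows from (A3) and $\|\mathbf M\|\lesssim1$. It implies $\|\mathbf v-\tau\mathbf B^T\mathbf{Av}\|^2\le(1-4c_*\tau+C\tau^2)\|\mathbf v\|^2$, which gives the second. □

## 3 Vector Arithmetic with $\mathcal O(N)$ Bits

### 3.1 Circuits

Circuits consist of Boolean gates with at most two inputs and unrestricted fan-out. Their *size* counts the gates and the input bits used. Their *depth* is the length of a longest path.

An *$\ell$-bit number* has a sign and at most $\ell$ binary digits on either side of the point. We use the following classical facts [We, Ch. 3].

* Sums, products, comparisons, variable shifts and leading digit positions of $\ell$-bit numbers need size $\operatorname{poly}(\ell)$ and depth $\mathcal O(\log\ell)$.
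* By carry-save addition, $k$ nonnegative $\ell$-bit numbers can be replaced by two with the same sum. This needs size $\mathcal O(k(\ell+\log k))$ and depth $\mathcal O(\log k)$, the latter independently of $\ell$.

From now on $J$ is sufficiently large, and

$$N:=2^{nJ},\quad H:=\lceil(\log_2J)^2\rceil,\quad J_*:=J-H,\quad W_I:=N2^{-(J-I)/2}\quad(J_*\le I\le J).$$

We call a cost of order $N2^{-H}\operatorname{poly}(J)$ *negligible*. Negligible costs and costs of order $2^{nI}\operatorname{poly}(J-I+1)$ are both $\lesssim W_I$. Moreover, $\sum_IW_I\lesssim N$.

### 3.2 The Number Format

Fix an integer $\kappa>\alpha$. A cube or index of level $j$ has *height* $h=J-j$. For vectors on the levels $\le J$ define

$$\|\mathbf v\|_*^2:=\sum_\lambda4^{-\kappa h(\lambda)}v_\lambda^2.$$

Then

$$\|\mathbf v\|_*\le\|\mathbf v\|,\qquad\|\mathbf P_J\mathbf v\|_*\lesssim2^{-\alpha J}|\mathbf v|_\alpha. \tag{3.1}$$

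Let $J_*\le I\le J$. We arrange the cubes of level $\le I$ in a forest. All cubes of level $\le J_*$ are roots. The parent $Q'$ of any other cube $Q$ is the cube of the preceding level containing it. Roots of level less than $J_*$ thus have no children.

**Definition 3.1** *An* exponent field *is an integer function $E$ on the forest such that $0\le E\le(\kappa+1)J$ at the roots and $E(Q)-E(Q')\in\{0,1\}$ elsewhere. It is stored through its root values and these* scale bits. *A* code *with $b\ge0$ guard bits consists of an exponent field and mantissas $\xi_\lambda$. It represents*

$$v_\lambda=\xi_\lambda\,2^{\kappa h(\lambda)-nE(Q_\lambda)},\qquad|\xi_\lambda|\le1,\quad\xi_\lambda\in2^{-(\kappa+1)h(\lambda)-b}\,\mathbb Z.$$

For fixed $b$, a code has $\mathcal O(N)$ bits, at positions independent of $\mathbf v$.

Let $\|\mathbf v\|_*\le1$. Let $T(Q)\ge0$ be the largest integer such that $2^{-\kappa h(\lambda)}|v_\lambda|\le2^{-nT(Q)}$ for all $\lambda$ in the subtree of $Q$. Put $T(Q)=\infty$ if all these entries vanish. Define

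$$E(Q):=\min\{T(Q),(\kappa+1)J\}\ \text{ at roots},\qquad E(Q):=\min\{T(Q),E(Q')+1\}\ \text{ otherwise}. \tag{3.2}$$

This is an exponent field because $T(Q)\ge T(Q')\ge E(Q')$. Truncating the corresponding mantissas towards zero gives the *canonical code* of $\mathbf v$.

**Lemma 3.2** *The canonical code and its value $\tilde{\mathbf v}$ satisfy, for every level $k$ and uniformly in $b$,*

$$\sum_{Q\text{ of level }k}4^{-nE(Q)}\lesssim\|\mathbf v\|_*^2+4^{-\kappa J},\qquad \|\mathbf v-\tilde{\mathbf v}\|\lesssim2^{-b}\big(\|\mathbf v\|_*+2^{-\kappa J}\big). \tag{3.3}$$

**Proof:** Call the sum $S_k$. Subtrees starting on one level are disjoint, so the maximality of $T$ gives $\sum_Q4^{-nT(Q)}\le4^n\|\mathbf v\|_*^2$. By (3.2),

$$S_k\le4^n\|\mathbf v\|_*^2+4^{-\kappa J}\quad(k\le J_*),\qquad S_k\le4^n\|\mathbf v\|_*^2+2^{-n}S_{k-1}\quad(k>J_*).$$

This proves the first estimate. The error in entry $\lambda$ is at most $2^{-b-h(\lambda)}2^{-nE(Q_\lambda)}$. Summing the squares level by level proves the second. □

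By (3.1), every vector with $|\mathbf v|_\alpha\lesssim1$ has a code with $b=0$ and error $\lesssim2^{-\alpha J}$.

### 3.3 Sums

A *relative form* on the levels $\le I$ consists of an exponent field $E$ and $\ell_\lambda$-bit numbers $\eta_\lambda$, and represents $v_\lambda=\eta_\lambda2^{-nE(Q_\lambda)}$. The lengths are fixed in advance and must satisfy

$$\sum_\lambda\ell_\lambda^{\,t}\le C_tW_I\quad\text{for every }t\in\mathbb N. \tag{3.4}$$

A code is a relative form. So is, with $E\equiv0$, a vector of $\mathcal O(J)$-bit numbers supported on a fixed set of negligible cardinality.

**Proposition 3.3** *Let at most three vectors $\mathbf v_k$ be given in relative form, each with its own exponent field, and let $\sum_k\|\mathbf v_k\|_*\le1$. For fixed $b$, a circuit* `SUM` *of size $\mathcal O(W_I)$ and depth $\mathcal O(H\log J)$ computes a code with $b$ guard bits for $\sum_k\mathbf v_k$. Its error is at most*

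$$C2^{-b}\Big(\sum_k\|\mathbf v_k\|_*+2^{-\kappa J}\Big),$$

*with $C$ independent of $b$.*

**Proof:** Put $\pi(Q):=(\kappa+1)h(Q)+b+1$, so that $1\le\pi(Q)\le\pi(Q')-1$. Computations at the roots may use $\operatorname{poly}(J)$ gates each, since their total is negligible.

*Step 1: the canonical code of one vector.* Let $E$ be the given field and $\hat E$ the canonical one. Let $\ell(Q)$ be the maximum of $h(Q)+1$ and of the lengths $\ell_\lambda$ in the subtree of $Q$.

The number $U(Q):=T(Q)-E(Q)$ is infinite or of modulus $\lesssim\ell(Q)$. It is determined by the leading digit positions of the $\eta_\lambda$ attached to $Q$, and by the values of $U$ and the scale bits at the children. One upward sweep computes it.

Next consider $\Gamma:=T-\hat E\ge0$. The increment $\Delta(Q):=T(Q)-T(Q')\ge0$ is obtained from $U(Q)$, $U(Q')$ and one scale bit. We set it to $\infty$ if $T(Q)=\infty$. By (3.2),

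$$\Gamma(Q)=\max\{0,\Gamma(Q')+\Delta(Q)-1\},$$

and the new scale bit is one exactly if $\Gamma(Q')+\Delta(Q)\ge1$. If $\Gamma(Q')\ge\pi(Q')$, then this bit is one and $\Gamma(Q)\ge\pi(Q)$. A downward sweep therefore only has to carry $\min\{\Gamma,\pi\}$.

Where $\Gamma(Q)\ge\pi(Q)$, the mantissas have modulus at most $2^{-\pi(Q)}$ and are truncated to zero. Elsewhere $\hat E-E=U-\Gamma$ is known, and the mantissas are shifted and truncated copies of the $\eta_\lambda$.

Charge the work involving a cube and its children to that cube. It is at most $\operatorname{poly}(\ell(Q))$. By the Cauchy–Schwarz inequality on each level and (3.4),

$$\sum_Q\ell(Q)^t\lesssim\sum_{k\le I}\Big(2^{nk}(J-k+1)^t+2^{nk/2}\Big(\sum_\lambda\ell_\lambda^{2t}\Big)^{1/2}\Big)\lesssim W_I.$$

Each sweep has at most $H+1$ layers of depth $\mathcal O(\log J)$.

*Step 2: two vectors.* Apply Step 1 to both, obtaining fields $E_1,E_2$. Then $E:=\min\{E_1,E_2\}$ is an exponent field. The difference $\delta:=E_1-E_2$ changes by at most one from parent to child. Hence its projection onto $[-\pi(Q),\pi(Q)]$ can be propagated downwards. The scale bit of $E$ at $Q$ depends only on the two given bits and on the sign of $\delta(Q')$.

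If $|\delta(Q)|<\pi(Q)$, add the entries exactly, relative to $E(Q)$, with $\mathcal O(\pi(Q))$ bits. Otherwise omit the entry with the larger exponent. Its modulus is at most $2^{-b-h(Q)}2^{-nE(Q)}$. Since $4^{-nE}\le4^{-nE_1}+4^{-nE_2}$, the first estimate in (3.3) bounds the total omission as asserted. The result is a relative form, and we apply Step 1 to it.

Truncation and omission do not increase the modulus of any summand, so the bound on $\|\cdot\|_*$ needed in Step 1 persists. A third vector is added in the same way. □

### 3.4 Matrix–Vector Products

Put $\Lambda:=\lceil2\alpha H/\gamma\rceil$. Consider a pair of indices with levels $k\le j\le J$, in either order. It belongs to the *pattern* $\mathcal P$ if the hulls meet, $j-k\le\Lambda$, and the index of level $j$ is not $\max(k,J_*)$-regular. The pattern is symmetric and contains the diagonal.

If the two cubes lie in one tree and their lowest common ancestor has level $l$, the pair has *span* $\operatorname{sp}:=J-l+1$. Otherwise its span is $J+1$.

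**Proposition 3.4** *Let a matrix on the levels $\le I$ be supported in $\mathcal P$, with entries of $\mathcal O(\operatorname{sp}(\lambda,\mu))$ bits. A circuit* `APPLY` *of size $\mathcal O(W_I)$ and depth $\mathcal O(H\log J)$ computes its exact product with a coded vector, in relative form.*

**Proof:** We first count the pairs with given $j\ge k\ge l\ge J_*$. If $l<k$, the cube of level $k$ lies within $\mathcal O(2^{-k})$ of a face of level $l+1$. In every case there are $\lesssim2^{nk-(k-l)}$ choices for it. By (C), each has $\lesssim2^{(n-1)(j-k)}$ partners. This gives

$$\lesssim2^{nj-(j-l)}\le N2^{-(J-l)}$$

pairs. The same count, with $l=J_*-1$, applies to pairs in different trees with $k\ge J_*$. If $k<J_*$, the finer index is not $J_*$-regular. There are $\lesssim N2^{-H}$ such indices per level, each with $\mathcal O(J)$ coarser partners. Summing over the pairs on the levels $\le I$, we obtain for every fixed $t$

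$$\sum\operatorname{sp}(\lambda,\mu)^t\lesssim N\sum_{l\le I}(J-l+1)^{t+2}2^{-(J-l)}+J^{t+2}N2^{-H}\lesssim W_I. \tag{3.5}$$

The difference $E(Q_\lambda)-E(Q_\mu)$ has modulus $\lesssim\operatorname{sp}(\lambda,\mu)$. It is computed from the scale bits below the common ancestor, or from the two complete root paths. Thus each term in row $\lambda$, taken relative to $E(Q_\lambda)$, has $\mathcal O(\operatorname{sp})$ bits and costs $\operatorname{poly}(\operatorname{sp})$ gates.

In each row, first add the terms of equal span. The logarithm of their number is $\lesssim\operatorname{sp}$, so the length remains $\mathcal O(\operatorname{sp})$. Then add these partial sums. The result has length proportional to the largest span in the row. Both the size bound and (3.4) follow from (3.5). Rows have $\lesssim2^{n\Lambda}$ entries, which gives the depth bound. □

## 4 A Nested Iteration of Linear Size and Logarithmic Depth

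The algorithm has two parts. Up to level $J_*$, factors $\operatorname{poly}(J)$ in the size are harmless and only the depth is critical. On the last $H$ levels the size is critical and Section 3 is used.

### 4.1 Finite Systems

Put $l(i):=\max(j_0,\lceil\alpha i/\beta\rceil)$. Let $F^i$ and $\mathbf F^i$ be formed with the coefficients $c_\nu^{l(i)}$. We have $l(i)\le i$ and, for large $J$, $l(J)\le J_*$. The *input* consists of:

1. a code with $b=0$ whose value satisfies $\|\tilde{\mathbf z}-\mathbf z\|\le C_12^{-\alpha J}$, where the fixed constant $C_1$ is large enough to admit the canonical code of $\mathbf P_J\mathbf z$;
2. the functions $c_\nu^l$ for $l\le l(J)$, which take $o(N)$ bits;
3. in the nonlinear case, a vector on the levels $\le i_0$ with $\mathcal O(1)$ bits and distance at most $2^{-\alpha i_0}$ from $\mathbf P_{i_0}\mathbf q$.

The constant $i_0$ is chosen below and does not depend on $J$. The third input also selects the solution if there are several.

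Call $\mathbf v=\mathbf P_i\mathbf v$ *$i$-accurate* if it has $\mathcal O(i)$-bit entries and $\|\mathbf v-\mathbf q\|\le K2^{-\alpha i}$. The constant $K$ is also chosen below. In the nonlinear case we will ensure that

$$i(K+1)2^{-(\alpha-\theta)i}\le2^{-\sigma i}\qquad(i\ge i_0). \tag{4.1}$$

For such $\mathbf v$, let the *frozen coefficient* $\bar a$ be constant on each cube of level $i$. Its value is $\partial_gF^i(\cdot,g_{\mathbf v})$ at the center, computed to accuracy $2^{-i}$.

**Lemma 4.1** *Let $\mathbf v$ be $i$-accurate and $i'\ge i\ge i_0$. Then $\bar a$ satisfies (2.4), and*

$$\|\mathbf M[\bar a]-\mathbf M\|\lesssim2^{-\sigma i},\qquad \|\mathbf F^{i'}(\mathbf v)-\mathbf z+\mathbf M(\mathbf q-\mathbf v)\|\lesssim2^{-\sigma i}\|\mathbf q-\mathbf v\|+2^{-\alpha i'}.$$

*All constants are independent of $K$ and $i_0$.*

**Proof:** Summing over the levels and using (4.1) gives $\|\Pi(g_{\mathbf v}-g_{\mathbf q})\|_{L_\infty}\lesssim2^{-\sigma i}$. In the linear case this is trivial. As $\partial_gF$ depends on $g$ only through $\Pi g$, (A1) and (2.4) yield $\|\bar a-a_*\|_{L_\infty}\lesssim2^{-\sigma i}$. This proves the first estimate. It also proves (2.4) for $\bar a$, whose oscillation vanishes on cubes of level $\ge i$.

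Along the segment from $g_{\mathbf q}$ to $g_{\mathbf v}$, the derivative $\partial_gF$ stays within $\mathcal O(2^{-\sigma i})$ of $a_*$. By (W2), this gives the second estimate with $\mathbf F$ in place of $\mathbf F^{i'}$. Finally,

$$\|\mathbf F^{i'}(\mathbf v)-\mathbf F(\mathbf v)\|\lesssim2^{-\alpha i'}(1+\|\mathbf v\|)\lesssim2^{-\alpha i'}+2^{-\sigma i}\|\mathbf q-\mathbf v\|.\qquad□$$

We will use *direct evaluation* of the following kind. On a cube of level $i$, only $\mathcal O(i)$ basis functions of level $\le i$ are nonzero. Splitting integrals over these cubes expresses all frozen coefficients, matrix entries and residual entries up to level $i$ as polynomials of bounded degree in the available numbers. Together they have $2^{ni}\operatorname{poly}(i)$ monomials. Their coefficients depend only on the bases, are bounded by $2^{\mathcal O(i)}$, and are wired into the circuit to $\mathcal O(i)$ digits. Any accuracy $2^{-\mathcal O(i)}$ is thus reached with size $2^{ni}\operatorname{poly}(i)$ and depth $\mathcal O(i)$.

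### 4.2 A Delayed Iteration

Let $\mathbf A$ satisfy (2.5) and vanish at pairs with disjoint hulls. Let $\mathbf A^{[m]}$ retain the blocks with $|j-k|\le m$, with entries truncated towards zero after $(n+1)m$ binary places. This band has $\lesssim2^{nm}$ entries per row and column. Hence, with $\mathbf A^{[-1]}:=0$,

$$\|\mathbf A-\mathbf A^{[m]}\|\lesssim2^{-\gamma m},\qquad \mathbf A_m:=\mathbf A^{[m]}-\mathbf A^{[m-1]},\qquad\|\mathbf A_m\|\lesssim2^{-\gamma m}. \tag{4.2}$$

An entry of $\mathbf A_m$ consists of the sign and $\mathcal O(m+1)$ digits of the corresponding entry of $\mathbf A$.

Fix $L$ so large that $\|\mathbf A-\mathbf A^{[L]}\|\le\varepsilon_0/2$ for all these matrices, and that $\|(\mathbf I-\mathbf P_{i+L})\mathbf{MP}_i\|\le\varepsilon_0/4$ for all $i$. Let $\tau\le\tau_0$ be a sufficiently small fixed power of two.

`DELAY` $[\mathbf A,\mathbf r]\to\mathbf x$

(I) Set $\mathbf B:=\mathbf A^{[L]}$ and $\mathbf x^t:=0$ for $t\le0$.

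(II) For $t=0,\dots,t_*-1$ compute
$$\mathbf x^{t+1}:=\mathbf x^t-\tau\mathbf B^T\Big(\mathbf r+\sum_{m\ge0}\mathbf A_m\mathbf x^{t-m}\Big).$$

(III) Round $\mathbf x^{t_*}$ to obtain $\mathbf x$.

**Proposition 4.2** *Let $\mathbf A$ be as above, with columns on the levels $\le i$, rows on the levels $\le i+L$, and $\|\mathbf A-\mathbf{MP}_i\|\le\varepsilon_0/2$. Let $\mathbf A$ and $\mathbf r$ have $\mathcal O(i)$-bit entries. For suitable $t_*=\mathcal O(i)$,* `DELAY` *has size $2^{ni}\operatorname{poly}(i)$ and depth $\mathcal O(i)$, and*

$$\|\mathbf x-\mathbf e\|\lesssim\|\mathbf{Ae}+\mathbf r\|+2^{-\alpha i}\qquad\text{for all }\mathbf e=\mathbf P_i\mathbf e. \tag{4.3}$$

**Proof:** By Lemma 2.2, the equation $\mathbf B^T(\mathbf A\mathbf x^*+\mathbf r)=0$ has a unique solution. Testing it with $\mathbf x^*-\mathbf e$ gives $\|\mathbf x^*-\mathbf e\|\lesssim\|\mathbf{Ae}+\mathbf r\|$.

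Put $\mathbf d^t:=\mathbf x^t-\mathbf x^*$ and $\rho:=1-c_*\tau/2$, and assume $\rho\ge2^{-\gamma/2}$. We claim that $\|\mathbf d^t\|\le\rho^t\|\mathbf x^*\|$. This is true for $t\le0$. Suppose it holds up to $t\ge0$. For $0\le t'\le t$,

$$\|\mathbf x^{t'+1}-\mathbf x^{t'}\|=\tau\Big\|\mathbf B^T\sum_m\mathbf A_m\mathbf d^{t'-m}\Big\|\lesssim\tau\rho^{t'}\|\mathbf x^*\|,$$

and for $t'<0$ the left side is zero. Therefore $\|\mathbf x^t-\mathbf x^{t-m}\|\lesssim\tau m\rho^{t-m}\|\mathbf x^*\|$. Insert this into

$$\mathbf d^{t+1}=(\mathbf I-\tau\mathbf B^T\mathbf A)\mathbf d^t+\tau\mathbf B^T\sum_m\mathbf A_m(\mathbf x^t-\mathbf x^{t-m}).$$

Lemma 2.2 and (4.2) give $\|\mathbf d^{t+1}\|\le(1-c_*\tau+C\tau^2)\rho^t\|\mathbf x^*\|$, with $C$ independent of $\tau$. For small $\tau$ the claim follows. Since $\|\mathbf x^*\|\le2^{\mathcal O(i)}$, we obtain (4.3) after $\mathcal O(i)$ steps and rounding to $\mathcal O(i)$ digits.

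Step (II) is executed exactly. Every number is held as $x_1+x_2-x_3-x_4$ with nonnegative binary numbers $x_k$, so that an addition has constant depth. Multiplication by an entry of $\mathbf A_m$ produces, in constant depth, $\mathcal O(m+1)$ shifted and masked copies of the $x_k$. A row of $\mathbf A_m\mathbf x^{t-m}$ thus has $\lesssim(m+1)2^{nm}$ summands and is reduced in depth $\mathcal O(m+1)$.

Only $m<t$ contributes. Add these contributions in order of decreasing $m$, so that the $m$-th one passes through at most $m+1$ further additions. The remaining operations have constant depth, because $\mathbf B$ has boundedly many entries per column, each of bounded length.

Consequently the part of the circuit leading from $\mathbf x^{t-m}$ to $\mathbf x^{t+1}$ within this step has depth at most $C(m+1)$. By induction, $\mathbf x^t$ is available at depth $Ct$. The same induction bounds its word length by $\mathcal O(t+i)$. Since $\mathbf A$ has $\mathcal O(i2^{ni})$ possibly nonzero entries, the size is $2^{ni}\operatorname{poly}(i)$. Carries are propagated only in step (III). □

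### 4.3 The Coarse Levels

`COARSE` $\to\mathbf v$

(I) Set $i:=i_0$. Let $\mathbf v$ be the starting vector, or zero in the linear case. Convert $\mathbf P_{J_*+L}\tilde{\mathbf z}$ to fixed point numbers.

(II) While $i<J_*$:

  (1) Set $i':=\min\{J_*,\lfloor(1+\frac\sigma{2\alpha})i\rfloor\}$.

  (2) Evaluate $\mathbf A\approx\mathbf P_{i'+L}\mathbf M[\bar a]\mathbf P_{i'}$, with entrywise error $2^{-(n+1)(i'+L)}$ at pairs whose hulls meet.

  (3) Evaluate $\mathbf r\approx\mathbf P_{i'+L}(\mathbf F^{i'}(\mathbf v)-\tilde{\mathbf z})$ with error $2^{-\alpha i'}$.

  (4) Set $\mathbf v:=\mathbf v+{}$`DELAY`$[\mathbf A,\mathbf r]$ and $i:=i'$.

**Proposition 4.3** *For suitable constants $K$ and $i_0$,* `COARSE` *returns a $J_*$-accurate vector. Its size is negligible and its depth is $\mathcal O(J)$.*

**Proof:** Let $\mathbf v$ be $i$-accurate. The rounding error in $\mathbf A$ has norm $\lesssim2^{-(i'+L)}$. By Lemmas 2.1 and 4.1, $\mathbf A$ therefore satisfies (2.5) with a constant independent of $K$ and $L$. For large $i_0$ it satisfies all hypotheses of Proposition 4.2 on level $i'$.

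Apply (4.3) with $\mathbf e=\mathbf P_{i'}(\mathbf q-\mathbf v)$. By Lemma 4.1 and (A2), the new error is at most

$$C_2\big(2^{-\sigma i}\|\mathbf q-\mathbf v\|+2^{-\alpha i'}\big)\le C_2\big(K2^{-\sigma i/2}+1\big)2^{-\alpha i'},$$

where $C_2$ is independent of $K$ and $i_0$. The new vector is $i'$-accurate if $K\ge2C_2$ and $C_22^{-\sigma i_0/2}\le\frac12$.

In the linear case, choose $i_0$ first and then $K\ge\max(2C_2,C_02^{\alpha i_0})$. In the nonlinear case, choose $K=\max(2C_2,C_0+1)$ first, and then $i_0$ so large that (4.1) holds as well. In both cases the initial vector is $i_0$-accurate.

For large $i_0$ the levels grow geometrically, except possibly in the last step. Their sum is $\mathcal O(J)$, which bounds the depth. The size is $2^{nJ_*}\operatorname{poly}(J)$. □

### 4.4 The Fine Levels

Let $\mathbf v$ be the result of `COARSE`, let $\bar a$ be its frozen coefficient, and put $\mathbf e:=\mathbf q-\mathbf v$. Then

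$$\|\mathbf e\|\lesssim2^{-\alpha J_*},\qquad|\mathbf e|_\alpha\lesssim1,\qquad\|\mathbf P_J\mathbf e\|_*\lesssim2^{-\alpha J}. \tag{4.4}$$

*The residual.* The function $F^J(\cdot,g_{\mathbf v})$ is a polynomial of degree at most $D$ on each cube of level $J_*$. By (W3), $\mathbf P_J\mathbf F^J(\mathbf v)$ is supported on the set $\mathcal S$ of indices of level $\le J$ which are not $J_*$-regular. By (C), $\#\mathcal S\lesssim JN2^{-H}$.

The entries up to level $J_*$ are found by direct evaluation. Each finer entry involves only $\operatorname{poly}(J)$ monomials. An approximation $\mathbf s$ with support in $\mathcal S$ and error $2^{-\alpha J}$ is therefore computed with negligible size and depth $\mathcal O(J)$. Put $\mathbf r:=\mathbf s-\tilde{\mathbf z}$, but keep the two terms separate. Since $2^{-\sigma J_*+\alpha H}\lesssim1$, Lemma 4.1 gives

$$\|\mathbf P_J\mathbf{Me}+\mathbf r\|\lesssim2^{-\alpha J}. \tag{4.5}$$

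*The matrix.* Define $\hat{\mathbf M}$ on $\mathcal P$ by computing the entries of $\mathbf M[\bar a]$ to accuracy

$$2^{-b-(n+\kappa+1)(J-\min(j,k))},$$

where $j,k$ are the two levels. By (W3), the nonzero entries omitted on the levels $\le J$ all have $|j-k|>\Lambda$.

If $\max(j,k)\ge J_*$, an entry is a linear combination of $\mathcal O(1)$ values of $\bar a$ with bounded weights. Only their leading $\mathcal O(\operatorname{sp})$ digits are needed, so the entry costs $\operatorname{poly}(\operatorname{sp})$ gates. The other entries are found by direct evaluation. By (3.5), for fixed $b$ the assembly has size $\mathcal O(N)$ and depth $\mathcal O(J)$.

A block has $\lesssim2^{n|j-k|}$ entries per row and column. Its rounding error thus has norm $\lesssim2^{-b-(\kappa+1)(J-\min(j,k))}$. Summing over the blocks and using Lemmas 2.1 and 4.1, we get for $\mathbf w=\mathbf P_J\mathbf w$

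$$\|(\hat{\mathbf M}-\mathbf P_J\mathbf M)\mathbf w\|\lesssim(2^{-\sigma J_*}+2^{-2\alpha H})\|\mathbf w\|+2^{-b}\|\mathbf w\|_*. \tag{4.6}$$

For $J_*\le I\le J-L$ put $\mathbf A^{(I)}:=\mathbf P_{I+L}\hat{\mathbf M}\mathbf P_I$. For large $b$ and $J$, (4.4)–(4.6) and the choice of $L$ imply

$$\|\mathbf A^{(I)}-\mathbf{MP}_I\|\le\varepsilon_0,\qquad \|\mathbf A^{(I)}\mathbf P_I\mathbf e+\mathbf P_{I+L}\mathbf r\|\lesssim2^{-\alpha I}. \tag{4.7}$$

`FINE` $[\mathbf v]\to\tilde{\mathbf q}$

(I) Compute $\mathbf s$ and $\hat{\mathbf M}$. Set $\mathbf w:=0$.

(II) For $I=J_*,\dots,J-L$, extend $\mathbf w$ by zeros and repeat $k_0$ times:

  (1) Compute $\mathbf A^{(I)}\mathbf w$ by `APPLY`.

  (2) Let $\mathbf r_1,\mathbf r_2$ be the restrictions of $\mathbf A^{(I)}\mathbf w$ and $-\mathbf P_{I+L}\tilde{\mathbf z}$ to the complement of $\mathcal S$. Compute the restriction $\mathbf r_3$ of $\mathbf A^{(I)}\mathbf w+\mathbf P_{I+L}\mathbf r$ to $\mathcal S$ exactly, with $\mathcal O(J)$-bit numbers.

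  (3) Set $\hat{\mathbf r}:={}$`SUM`$[\mathbf r_1,\mathbf r_2,\mathbf r_3]$.

  (4) Set $\mathbf w:={}$`SUM`$[\mathbf w,-\tau(\mathbf A^{(I)})^T\hat{\mathbf r}]$, using `APPLY` for the product.

(III) Return $\tilde{\mathbf q}:={}$`SUM`$[\mathbf v,\mathbf w]$.

Step (II) uses $b$ guard bits, and step (III) uses none.

**Proposition 4.4** *For suitable constants $b$ and $k_0$,* `FINE` *has size $\mathcal O(N)$ and depth $\mathcal O(J)$, and $\|\tilde{\mathbf q}-\mathbf q\|\lesssim2^{-\alpha J}$.*

**Proof:** Let $\epsilon:=\|\mathbf w-\mathbf P_I\mathbf e\|$ before one repetition. By (4.7), the exact residual $\mathbf r_0:=\mathbf r_1+\mathbf r_2+\mathbf r_3$ satisfies $\|\mathbf r_0\|\lesssim\epsilon+2^{-\alpha I}$. By (A2) and (3.1), $\|\mathbf r_2\|_*\lesssim2^{-\alpha J}$. The vectors $\mathbf r_3$ and $\mathbf r_1+\mathbf r_2$ are restrictions of $\mathbf r_0$. Together with (4.4), this gives

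$$\|\mathbf r_1\|_*+\|\mathbf r_2\|_*+\|\mathbf r_3\|_*+\|\mathbf w\|_*\lesssim\epsilon+2^{-\alpha I}. \tag{4.8}$$

Thus all cancellation between large terms occurs in the exact steps (1) and (2).

By Proposition 3.3, the new $\mathbf w$ differs from $\mathbf w-\tau(\mathbf A^{(I)})^T\mathbf r_0$ by $\mathcal O(2^{-b}(\epsilon+2^{-\alpha I}))$. Lemma 2.2 with $\mathbf A=\mathbf B=\mathbf A^{(I)}$ and (4.7) yield

$$\epsilon_{\rm new}\le(1-c_*\tau+C2^{-b})\,\epsilon+C2^{-\alpha I},$$

with $C$ independent of $b$. Choose $b$ with $C2^{-b}\le c_*\tau/2$, and $k_0$ with $(1-c_*\tau/2)^{k_0}\le2^{-\alpha-1}$.

Initially $\epsilon\lesssim2^{-\alpha J_*}$, and passing to the next level adds $\mathcal O(2^{-\alpha I})$. By induction, $\epsilon\lesssim2^{-\alpha I}$ throughout. In the same induction, (4.8) shows that the arguments of `SUM` have total $\|\cdot\|_*$ norm at most one when $J$ is large.

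At the end, $\|\mathbf v+\mathbf w-\mathbf q\|\lesssim2^{-\alpha J}$. Moreover $\|\mathbf v\|_*+\|\mathbf w\|_*\lesssim2^{-\alpha J}$ by (3.1) and (4.4). Step (III) therefore preserves the error bound.

One repetition has size $\mathcal O(W_{I+L})$ and depth $\mathcal O(H\log J)$, by Propositions 3.3 and 3.4 and because $\#\mathcal S$ is negligible. Step (II) thus has size $\mathcal O(N)$ and depth $\mathcal O(H^2\log J)=o(J)$. Steps (I) and (III) are within the asserted bounds. □

**Theorem 4.5** *Assume (W1)–(W3) and (2.2). For every $J\ge\max(j_0,1)$ there is a Boolean circuit of size $\mathcal O(N)$ and depth $\mathcal O(\log N)$, $N=2^{nJ}$, with the following property. For every instance of (2.1) satisfying (A1)–(A3), it maps the input described in Section 4.1 to a code whose value satisfies*

$$\|\tilde{\mathbf q}-\mathbf q\|\lesssim2^{-\alpha J}=N^{-\alpha/n}.$$

*In the linear case no starting vector is needed.*

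**Proof:** For large $J$, compose `COARSE` and `FINE`. For the finitely many remaining $J$, output zero. □

The circuit depends on the bases, the set of monomials and the constants of the class. It contains no precomputed information on the inverse of any particular operator. Section 2.2.1 gives the following special case.

**Corollary 4.6** *Consider the control problem of Section 2.2.1 on $(0,1)^n$ with $Z=U=L_2$, fixed $\omega>0$, and $A=-\Delta$ (Dirichlet) or $A=-\Delta+1$ (Neumann). A circuit of size $\mathcal O(2^{nJ})$ and depth $\mathcal O(J)$ computes codes of the state and of the costate $p=\omega u$, with $H^1$ errors $\mathcal O(2^{-J})$, for all $f,y_*$ in the unit ball of $L_2$.*

## 5 Lower Bounds

Consider $-\Delta y+y=f$ on $(0,1)^n$ with homogeneous Neumann conditions. Use the wavelets of Section 2.2 with $\tilde d\ge d\ge2$, and let $0<\alpha\le d-1$. Let $C_0$ be large enough for (A1) and (A3). We use the locality of the dual wavelets $\tilde\psi_\lambda$ and the standard estimates (see [DKU])

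$$\|\mathbf q-\mathbf P_j\mathbf q\|\lesssim2^{-(d-1)j}\|y\|_{H^d},\qquad \|\mathbf z-\mathbf P_j\mathbf z\|\lesssim2^{-(d-1)j}\|f\|_{H^{d-2}}. \tag{5.1}$$

**Proposition 5.1** *Suppose that circuits solve all admissible instances of this problem with error at most $C2^{-\alpha J}$. For large $J$, their size is $\gtrsim N$, whatever encodings are used. With the codes of Section 3, their depth is $\gtrsim\log N$.*

**Proof:** Fix a smooth function $\phi\ge0$, $\phi\not\equiv0$, with support in $(0,1)^n$. For a cube $Q$ of side $\eta$, let $\phi_Q$ be its translate and dilate to $Q$.

*Size.* This is the entropy argument of [KT]. Consider $y=c\,\eta^{1+\alpha}\sum_Q\pm\phi_Q$. Then $\|y\|_{H^1}\lesssim c\eta^\alpha$ and $\|y\|_{H^d}\lesssim c\eta^{\alpha-d+1}$. The same bounds hold for $\|f\|_{(H^1)'}$ and $\|f\|_{H^{d-2}}$, respectively. By (5.1), these instances are admissible for small $c$.

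There are $2^{c'\eta^{-n}}$ sign patterns which differ pairwise in at least a quarter of the places. The corresponding solutions have mutual distance $\gtrsim\eta^\alpha$. If $\eta$ is a large fixed multiple of $2^{-J}$, they all require different outputs. Hence $\gtrsim N$ input bits are used.

*Depth.* Some dual wavelet $\tilde\psi_{\lambda_0}$ with compact support in $\Omega$ is not orthogonal to $e^{x_1}$, since otherwise $e^{x_1}$ would be a spline near the center of $\Omega$. Let $w$ solve the Neumann problem with right hand side $\tilde\psi_{\lambda_0}$. Then $q_{\lambda_0}$ is a fixed nonzero multiple of $\int fw$.

If $w$ vanished outside the support of $\tilde\psi_{\lambda_0}$, testing with $e^{x_1}$ and integrating by parts would give $\int\tilde\psi_{\lambda_0}e^{x_1}=0$. So on some ball $w$ is a nonzero smooth solution of $\Delta w=w$, and hence not a polynomial. On a smaller ball $B$, some derivative $\partial_i^dw$ is bounded away from zero.

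Let the depth be $t$. The $\mathcal O(J)$ output bits describing $\tilde q_{\lambda_0}$ depend on $\mathcal O(J2^t)$ input bits. Mark the cubes to which those bits in the code of $\mathbf z$ belong. Choose $k$ such that $2^{nk}$ is comparable to a large fixed multiple of $J2^t$. If $k\ge J_*$, then $t\gtrsim J$.

Otherwise, the hulls in the tree of a marked cube of level greater than $k$ meet only $\mathcal O(1)$ cubes of level $k$. There is consequently a cube $Q\subset B$ of side $\eta=2^{-k}$ which avoids all these hulls. Put

$$f:=c\,\eta^{2d}\,\partial_i^d\phi_Q.$$

Even reflection gives $\|y\|_{H^d}\lesssim\|f\|_{H^{d-2}}\lesssim c$, so the instance is admissible for small $c$.

Wavelets of level $\le k$ are polynomials of degree less than $d$ on $Q$, so their entries in $\mathbf z$ vanish. By the choice of $Q$, $\mathbf z$ therefore vanishes on every tree containing a marked cube. The canonical code is formed tree by tree. Hence the circuit returns the same $\tilde q_{\lambda_0}$ for $f$ as for zero data. It follows that

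$$\eta^{2d+n}\lesssim\Big|\int fw\Big|\lesssim2^{-\alpha J}.$$

Thus $k\gtrsim J$, and again $t\gtrsim J$. □
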